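# THE EXACT DENSITY-TO-TRANSPORT BRIDGE FOR COMMON-SCALE LAPLACE MIXTURES IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two Laplace mixtures with a common scale matrix, whose densities are at $L^1$ distance $V$, are known to be at Wasserstein distance at least a constant times $V^{3/2}$. We determine the smallest possible first Wasserstein distance exactly, for unrestricted mixing measures. In every dimension the infimum is $\sqrt{2\lambda}\,(\ell-\tanh\ell)$, where $\lambda$ is the least eigenvalue of the scale matrix and $\cosh\ell=2/(2-V)$. In particular, the exponent $3/2$ is optimal and the best constant is $\sqrt{2\lambda}/3$. The proof evolves the optimal testing set at random and uses Pitman's $2M-B$ theorem to extract a Lipschitz witness with no loss. For two different scale matrices the exact formula can fail, but we prove a dimension-free three-halves law with no additive slack and no activation threshold. The witness also extends a sharp inequality of Kolmogorov and Stein to every dimension. It further gives the optimal constant in the transport lower bound for Laplace eigenfunctions on closed manifolds of nonnegative Ricci curvature.

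## 1 INTRODUCTION

A gap between two densities does not in general force a gap in transport distance. For mixtures of a multivariate Laplace kernel it does. Anonymous (2026, Proposition 4) proves that two such mixtures with the same scale matrix $\Sigma$ satisfy

$$W_1(\mu,\mu')\ \ge\ \frac{\sqrt\pi}{3\sqrt6}\,\sqrt{\lambda}\;V^{3/2},\qquad V=\|\mu-\mu'\|_1,\quad \lambda=\lambda_{\min}(\Sigma). \tag{1}$$

That paper uses this *heat bridge* to certify that the outputs of a conditional generative model are separated. Its extension to $\Sigma\ne\Sigma'$ subtracts a slack proportional to $\|\Sigma-\Sigma'\|_F$ and applies only above a threshold. Optimality is not established for either bound.

We ask how much separation a given density gap really forces. There are three parts to the answer.

**(i) The exact bridge.** For $0\le v<2$ define

$$\Psi(v)=\sqrt2\,(\ell-\tanh\ell),\qquad\text{where }\ell\ge0,\quad\cosh\ell=\frac{2}{2-v}. \tag{2}$$

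For a common scale matrix, the infimum of $W_1$ over pairs with $V=v$ is $\sqrt\lambda\,\Psi(v)$ in every dimension (Theorem 2). No multivariate configuration hides a density gap better than alternating parallel sheets do. The gain over (1) is a factor of at least $1.95$, and it is unbounded as $v\to2$.

**(ii) Different scales without slack.** If $\Sigma,\Sigma'\succeq\lambda\,\mathrm{Id}$, then $W_1\ge\sqrt\lambda\,V^{3/2}/16$ however far apart the matrices are. If every component has its own matrix $S\succeq\lambda\,\mathrm{Id}$, the same bound holds with an extra factor $(2d)^{-1/4}$ (Theorem 3). Some loss relative to (i) is unavoidable (Proposition 1).

**(iii) Sharp inequalities for the Laplacian.** For mean-zero $g$ on $\mathbb R^d$ with finite right-hand side, we obtain $\|g\|_1^3\le\frac98W_1(g_+,g_-)^2\|\Delta g\|_1$. For an eigenfunction of frequency $\omega$ on a closed connected manifold of nonnegative Ricci curvature, we obtain $W_1(\phi_+,\phi_-)\ge\|\phi\|_1/\omega$. Both constants are optimal (Theorem 4).

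The difficulty lies in the choice of smoothing. On the line, the optimal witness is the sign of the density difference averaged over an interval. In higher dimension this average should be taken across the interface between the two signs, but the interface is arbitrary and may have no normal direction. We replace the interval by a random family of nested sets, indexed by a uniform variable and expanding at least at unit speed.

**Contributions.**

- A Lipschitz witness for an arbitrary Borel set that has the optimal one-dimensional constants (Lemma 2).
- An inequality for all couplings of two common-scale Laplace mixtures, with equality cases, and the exact $W_1$ profile that follows (Theorems 1 and 2).
- Slack-free bridges for different scales, and an example showing that the exact profile does not extend to them (Theorem 3, Proposition 1).
- Two sharp inequalities outside the mixture setting (Theorem 4).

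## 2 RELATED WORK AND BACKGROUND

**Total variation against transport.** Bounds on total variation by a power of a transport distance are known under many smoothness assumptions (Bally & Caramellino, 2014; Bogachev et al., 2018; Chae & Walker, 2020). The exponent $3/2$ is the one associated with two derivatives, and we do not claim it as new. The closest result is (1), which is proved by running the heat flow for a deterministic time. On the line, Theorem 4(a) reads $\|G'\|_1^3\le\frac98\|G\|_1^2\|G'''\|_1$. This is Stein's (1957) $L^1$ form of an inequality of Kolmogorov (1939). Inverse bounds for the mixing measures (Bariletto et al., 2026) concern a different link in the certification chain and are not used here.

**Eigenfunctions.** Steinerberger (2021) raised the question of the order of $W_1(\phi_+,\phi_-)$. De Ponti & Farinelli (2022) proved a lower bound of order $\|\phi\|_1/\omega$ by heat flow, on a larger class of spaces and with a smaller constant than ours.

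**Evolving sets.** The random sets below are the evolving sets of Morris & Peres (2005) for the Gaussian kernel, a form of the duality of Diaconis & Fill (1990). Coulibaly-Pasquier & Miclo (2021) study continuous set-valued duals of diffusions and relate them to Pitman's theorem. The one-step Gaussian estimate we use goes back to Bakry & Ledoux (1996) and underlies randomised smoothing (Cohen et al., 2019). What we add is that, conditionally on the Pitman transform of the driving noise, the possible sets are nested at a guaranteed speed.

**Laplace mixtures.** Let $f_\Sigma$ be the density of $\sqrt E\,Z$, where $E\sim\mathrm{Exp}(1)$ and $Z\sim\mathcal N(0,\Sigma)$ are independent and $\Sigma\succ0$. Let $\mathcal M_\Sigma$ be the set of all $P*f_\Sigma$ with $P$ a probability measure on $\mathbb R^d$. We identify measures with their densities, write $\|\cdot\|_1$ also for the total variation norm, and allow $W_p=\infty$. Mixture densities are positive, so $V<2$.

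Let $H^\Sigma_t$ be convolution with $\mathcal N(0,t\Sigma)$. Its generator is $L_\Sigma=\frac12\Sigma:\mathrm{Hess}$, and we write $H_t=H_t^{\mathrm{Id}}$. A mixture $\mu=\int_0^\infty e^{-s}H_s^\Sigma P\,ds$ satisfies

$$\mu-L_\Sigma\mu=P,\qquad H^\Sigma_t\mu\le e^t\mu. \tag{3}$$

Conversely, a probability density $q$ with $L_\Sigma q\le q$ in distributions lies in $\mathcal M_\Sigma$. Indeed, $P=q-L_\Sigma q$ is a nonnegative measure. Testing against expanding cutoffs shows that it has mass one, and Fourier transformation gives $q=P*f_\Sigma$.

**Pitman's theorem.** Let $B$ be a standard real Brownian motion from $0$. Put $M_t=\max_{s\le t}B_s$ and $R_t=2M_t-B_t$. We use the following result (Pitman, 1975; Revuz & Yor, 1999, Chapter VI, §3).

> *The process $R$ is a three-dimensional Bessel process from $0$. For each $t>0$, conditionally on $(R_s)_{s\le t}$, the variable $M_t$ is uniform on $[0,R_t]$.*

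The hitting time $T=\inf\{t:R_t=a\}$ is therefore distributed as the exit time of three-dimensional Brownian motion from a ball of radius $a$. Its classical transforms are

$$\mathbb E e^{-T}=\frac{\sqrt2a}{\sinh(\sqrt2a)},\qquad \mathbb ET=\frac{a^2}3,\qquad \mathbb Ee^{\omega^2T/2}=\frac{\omega a}{\sin(\omega a)}\quad(0<\omega a<\pi). \tag{4}$$

## 3 METHOD

### 3.1 A RANDOM LIPSCHITZ WITNESS

Fix $\varepsilon>0$ and let $\Phi$ be the standard normal distribution function. For a Borel set $A$ and $z\in\mathbb R$, define

$$\mathcal T_zA=\{x:\ H_\varepsilon\mathbf 1_A(x)>\Phi(-z/\sqrt\varepsilon)\}.$$

If $A$ is a half-space, $\mathcal T_z$ moves its boundary outwards by $z$. Write $A\subseteq_rA'$ if $x\in A$ and $|x-y|\le r$ together imply $y\in A'$.

**Lemma 1** (One step).
*(a) If $\zeta\sim\mathcal N(0,\varepsilon)$, then $\mathbb P(x\in\mathcal T_\zeta A)=H_\varepsilon\mathbf 1_A(x)$.*
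*(b) If $r,\delta\ge0$ and $A\subseteq_rA'$, then $\mathcal T_zA\subseteq_{r+\delta}\mathcal T_{z+\delta}A'$.*

Start from a Borel set $A_0$ and drive these steps by the increments of $B$:

$$A_n=\mathcal T_{B_{n\varepsilon}-B_{(n-1)\varepsilon}}A_{n-1}.$$

Put $\mathcal F_n=\sigma(B_s:s\le n\varepsilon)$. By Lemma 1(a) and the symmetry of $H_\varepsilon$, every finite signed measure $\nu$ satisfies

$$\mathbb E[\nu(A_{n+1})\mid\mathcal F_n]=(H_\varepsilon\nu)(A_n). \tag{5}$$

Fix $a>0$ and let $N=\lceil T/\varepsilon\rceil$. This is an $(\mathcal F_n)$ stopping time. As $\varepsilon\to0$, we have $N\varepsilon\to T$ and $R_{N\varepsilon}\to a$ almost surely.

**Lemma 2** (Lipschitz witness). *There is a random function $h:\mathbb R^d\to[0,1]$ with $\mathrm{Lip}(h)\le1/(2R_{N\varepsilon})$ such that*

$$\mathbb E\big[\psi(N)\,\nu(A_N)\big]=\mathbb E\Big[\psi(N)\int h\,d\nu\Big]$$

*for every finite signed measure $\nu$ and every function $\psi$ with $\mathbb E|\psi(N)|<\infty$.*

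*Proof idea.* Given the path of $R$, the only randomness left in $B$ is its terminal maximum, which is uniform. Raising that maximum lowers none of the increments of $B$. Lemma 1(b) converts the total increase into an enlargement of the final set. The proofs of both lemmas are in Section A.

### 3.2 THE EXACT BRIDGE FOR A COMMON SCALE

In this subsection $d\ge1$ and $\Sigma\succ0$ are arbitrary, and $\lambda=\lambda_{\min}(\Sigma)$.

**Theorem 1** (Coupling inequality). *Let $\mu,\mu'\in\mathcal M_\Sigma$. For every coupling $(X,X')$ of $\mu,\mu'$ and every $r>0$,*

$$\mathbb E\big(r-|X-X'|\big)_+\ \le\ \sqrt{2\lambda}\,\sinh\!\Big(\frac r{\sqrt{2\lambda}}\Big)\Big(1-\frac V2\Big). \tag{6}$$

*Equality holds for a suitable coupling when the mixing measures are $\delta_{be}$ and $\delta_{-be}$, where $e$ is a unit eigenvector for $\lambda$ and $b\ge r/2$.*

*Proof idea.* After whitening, let $A_0$ be the set on which $\mu>\mu'$. The testing error $\mu(A_n^c)+\mu'(A_n)$ starts at $1-V/2$. Discounted by $e^{-n\varepsilon}$, it is a supermartingale by (3). We stop it at $N$ and apply Lemma 2. See Section B.1.

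**Theorem 2** (Exact bridge). *For every $v\in[0,2)$,*

$$\inf\big\{W_1(\mu,\mu'):\ \mu,\mu'\in\mathcal M_\Sigma,\ \|\mu-\mu'\|_1=v\big\}=\sqrt\lambda\;\Psi(v).$$

*The infimum is unchanged if the mixtures are required to have finite moments of all orders.*

**Corollary 1** (Optimal power law). *For $p=1,2$, let $c_p$ be the largest constant such that $W_p\ge c_p\sqrt\lambda\,V^{3/2}$ on $\mathcal M_\Sigma$. Then*

$$c_1=\frac{\sqrt2}3,\qquad \frac{\sqrt2}3\le c_2\le\frac2{\sqrt{15}}.$$

*In neither case does a bound with a smaller exponent and a positive constant hold.*

Both statements are proved in Section B.3.

**Remark 1** (Proportional scales are included). For $s\ge1$, characteristic functions show that $f_{s\Sigma}=f_\Sigma*\big(s^{-1}\delta_0+(1-s^{-1})f_{s\Sigma}\big)$. Hence $\mathcal M_\Sigma$ contains every mixture whose components have individual scale matrices $s\Sigma$ with $s\ge1$. The lower bounds above apply to these mixtures unchanged.

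### 3.3 BRIDGING DIFFERENT SCALE MATRICES

**Theorem 3** (Slack-free bridges). *Let $\lambda>0$.*

*(a) If $\mu\in\mathcal M_\Sigma$ and $\mu'\in\mathcal M_{\Sigma'}$ with $\Sigma,\Sigma'\succeq\lambda\,\mathrm{Id}$, then*
$$W_1(\mu,\mu')\ge\tfrac1{16}\sqrt\lambda\;V^{3/2}.$$

*(b) If $\mu,\mu'$ are arbitrary mixtures of the densities $f_S(\cdot-\theta)$ over $\theta\in\mathbb R^d$ and $S\succeq\lambda\,\mathrm{Id}$, then*
$$W_1(\mu,\mu')\ge\tfrac1{16}(2d)^{-1/4}\sqrt\lambda\;V^{3/2}.$$

*Proof idea.* In (a), each mixture is almost invariant under its own heat flow, and the two flows commute. The operator $(\mathrm{Id}-H_t^\Sigma)(\mathrm{Id}-H_t^{\Sigma'})$ therefore almost annihilates both. The kernels never need to be compared. See Section C.1.

**Proposition 1** (The exact profile does not extend). *Suppose that $\Sigma\ne\Sigma'$ have the same least eigenvalue $\lambda$ and a common eigenvector for it. Then some $\mu\in\mathcal M_\Sigma$ and $\mu'\in\mathcal M_{\Sigma'}$ satisfy $W_1(\mu,\mu')<\sqrt\lambda\,\Psi(V)$.*

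The example is constructed in Section C.2.

### 3.4 TWO SHARP INEQUALITIES FOR THE LAPLACIAN

For $g\in L^1$ with integral zero, let $W_1(g_+,g_-)$ be the optimal cost of transporting its positive part to its negative part. The masses are not normalised.

**Theorem 4** (Sharp interpolation).

*(a) Let $g\in L^1(\mathbb R^d)$ have integral zero, with $W_1(g_+,g_-)<\infty$ and $\Delta g$ a finite signed measure. Then*
$$\|g\|_1^3\le\tfrac98\,W_1(g_+,g_-)^2\,\|\Delta g\|_1.$$
*The constant is optimal for every $d$.*

*(b) On a closed connected Riemannian manifold with nonnegative Ricci curvature, every solution of $-\Delta\phi=\omega^2\phi$ with $\omega>0$ satisfies*
$$W_1(\phi_+,\phi_-)\ge\|\phi\|_1/\omega.$$
*Equality holds for $\phi=\cos(\omega x_1)$, $\omega\in\mathbb N$, on $(\mathbb R/2\pi\mathbb Z)^d$.*

The proof is in Section D.

### 3.5 THE BOUNDS SIDE BY SIDE

Table 1 compares the bridges. Each new bound is increasing in $V$, so any certified lower bound on $V$ may be substituted into it.

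**Table 1:** Lower bounds on $W_1/\sqrt\lambda$.

| Scale matrices | Anonymous (2026) | This paper | Status |
|---|---|---|---|
| Common | $0.241\,V^{3/2}$ | $\Psi(V)\ge0.471\,V^{3/2}$ | Exact for every $V$ and $d$ |
| One per mixture | $0.241\,V^{3/2}$ minus slack, above a threshold | $V^{3/2}/16$ | Optimal exponent |
| One per component | Not treated | $(2d)^{-1/4}V^{3/2}/16$ | Optimal exponent |

## 4 EXAMPLES

**Alternating sheets are asymptotically extremal.** Take $\lambda=1$. Place the two mixing measures on alternating parallel hyperplanes, orthogonal to an eigenvector for $\lambda$ and spaced $\sqrt2\,\ell$ apart. Per unit mass, the density gap is $2-2/\cosh\ell$ and the transport cost is $\sqrt2(\ell-\tanh\ell)$. Section B.2 turns this periodic pattern into probability measures.

**The gain grows with the density gap.** Table 2 evaluates the two closed forms. Bound (1) stays bounded as the mixtures become mutually singular, whereas the true separation diverges.

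**Table 2:** Certified values of $W_1$ for $\lambda=1$.

| $V$ | 0.1 | 0.5 | 1 | 1.5 | 1.9 |
|---|---|---|---|---|---|
| Bound (1) | 0.0076 | 0.085 | 0.241 | 0.443 | 0.632 |
| $\Psi(V)$ | 0.0153 | 0.189 | 0.638 | 1.549 | 3.804 |

**Earlier numerics lie just above the sharp constant.** For stencils of increasing order, Anonymous (2026, Table 11) reports minimal ratios $W_1/V^{3/2}$ of $0.619$, $0.525$, $0.501$ and $0.490$. By Corollary 1, no unit-scale family in any dimension can go below $\sqrt2/3=0.4714\ldots$

## 5 LIMITATIONS

**Exactness concerns $W_1$ and unrestricted supports.** For $W_2$ we locate the best constant only in $[0.471,0.517]$. The pairs approaching the infimum in Theorem 2 spread out without bound, so a prescribed support radius may permit a better profile. All the lower bounds remain valid under such a restriction.

**The constants for different scales are not claimed to be optimal.** When $\Sigma'$ is very close to $\Sigma$, the earlier bound with slack can be numerically larger than Theorem 3(a), and one should use the larger of the two. We do not know whether the dependence on $d$ in Theorem 3(b) is necessary.

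## 6 CONCLUSION

For Laplace mixtures with a common scale, the least $W_1$ distance compatible with a given density gap is an explicit function that does not depend on the dimension. Stopping an evolving set at a Bessel hitting time recovers everything that deterministic heat smoothing loses. For two different scale matrices the exact profile can fail, but the dimension-free three-halves law holds without slack.

## REFERENCES

Anonymous. Certifying output-space separation of conditional location-scale mixtures. Submitted to ICLR 2027, 2026.

D. Bakry, I. Gentil, and M. Ledoux. On Harnack inequalities and optimal transportation. *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, 14, 2015.

D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123, 1996.

V. Bally and L. Caramellino. On the distances between probability density functions. *Electron. J. Probab.*, 19, 2014.

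N. Bariletto, D. Le, A. Rinaldo, and N. Ho. Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845, 2026.

J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 84, 2000.

V. I. Bogachev, E. D. Kosov, and G. I. Zelenov. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Trans. Amer. Math. Soc.*, 370, 2018.

M. Chae and S. G. Walker. Wasserstein upper bounds of the total variation for smooth densities. *Statist. Probab. Lett.*, 163, 2020.

J. M. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

K. Coulibaly-Pasquier and L. Miclo. On the evolution by duality of domains on manifolds. *Mém. Soc. Math. Fr.*, 171, 2021.

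N. De Ponti and S. Farinelli. Indeterminacy estimates, eigenfunctions and lower bounds on Wasserstein distances. *Calc. Var. Partial Differential Equations*, 61, 2022.

P. Diaconis and J. A. Fill. Strong stationary times via a new form of duality. *Ann. Probab.*, 18, 1990.

A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Uchen. Zap. Moskov. Gos. Univ. Mat.*, 30, 1939.

B. Morris and Y. Peres. Evolving sets, mixing and heat kernel bounds. *Probab. Theory Related Fields*, 133, 2005.

J. W. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. *Adv. in Appl. Probab.*, 7, 1975.

M.-K. von Renesse and K.-T. Sturm. Transport inequalities, gradient estimates, entropy and Ricci curvature. *Comm. Pure Appl. Math.*, 58, 2005.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

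E. M. Stein. Functions of exponential type. *Ann. of Math.*, 65, 1957.

S. Steinerberger. Wasserstein distance, Fourier series and applications. *Monatsh. Math.*, 194, 2021.

## A CONSTRUCTION OF THE WITNESS

### A.1 Proof of Lemma 1

Part (a) holds because $\Phi(-\zeta/\sqrt\varepsilon)$ is uniform on $(0,1)$. Part (b) uses two properties of the heat kernel.

**(H1)** If $H_\varepsilon\mathbf 1_A(x)>\Phi(u)$ and $|x-w|\le\delta$, then $H_\varepsilon\mathbf 1_A(w)>\Phi(u-\delta/\sqrt\varepsilon)$.

**(H2)** If $A\subseteq_rA'$ and $|w-y|\le r$, then $H_\varepsilon\mathbf 1_{A'}(y)\ge H_\varepsilon\mathbf 1_A(w)$.

For (H1), assume $w\ne x$ and choose $u'>u$ with $H_\varepsilon\mathbf 1_A(x)\ge\Phi(u')$. By the Neyman–Pearson lemma, among sets of $\mathcal N(x,\varepsilon\mathrm{Id})$-measure at least $\Phi(u')$, a half-space with normal $w-x$ has the least $\mathcal N(w,\varepsilon\mathrm{Id})$-measure. That least measure is $\Phi(u'-|x-w|/\sqrt\varepsilon)$, which proves (H1). Property (H2) holds because $w+\xi\in A$ implies $y+\xi\in A'$ for every vector $\xi$.

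Now let $x\in\mathcal T_zA$ and $|x-y|\le r+\delta$. Choose $w$ on the segment from $x$ to $y$ with $|x-w|\le\delta$ and $|w-y|\le r$. Then

$$H_\varepsilon\mathbf 1_{A'}(y)\ge H_\varepsilon\mathbf 1_A(w)>\Phi\big(-(z+\delta)/\sqrt\varepsilon\big),$$

so $y\in\mathcal T_{z+\delta}A'$. □

### A.2 Proof of Lemma 2

The indicator of $x\in\mathcal T_{z_n}\cdots\mathcal T_{z_1}A_0$ is jointly Borel in $(z_1,\dots,z_n,x)$, by induction and Fubini's theorem. Fix $n\ge1$ and put $t=n\varepsilon$. Almost surely $R_t>0$.

**Step 1 (recovering the driving path).** For $s\le t$ let $I_s=\min_{s\le u\le t}R_u$. This function is nondecreasing, with $I_0=0$ and $I_t=R_t$. We claim that

$$M_s=\min(M_t,I_s).$$

For $u\ge s$ we have $R_u\ge M_u\ge M_s$. Hence $I_s\ge M_s$, which settles the case $M_t=M_s$. If $M_t>M_s$, let $u\in[s,t]$ be the first time at which $B_u=M_s$. Then $M_u=M_s$ and $R_u=M_s$, so $I_s=M_s$. This proves the claim.

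For $m\in[0,R_t]$ define

$$B_s^m=2\min(m,I_s)-R_s,\qquad 0\le s\le t.$$

Let $A_n^m$ be the set obtained from $A_0$ by using the increments of $B^m$ in place of those of $B$. The family $(A_n^m)_m$ is determined by $(R_s)_{s\le t}$. By the claim, $A_n=A_n^{M_t}$.

**Step 2 (nesting).** Let $0\le m\le m'\le R_t$. The difference

$$B^{m'}_s-B^m_s=2\big[\min(m',I_s)-\min(m,I_s)\big]$$

is nondecreasing in $s$, and it runs from $0$ to $2(m'-m)$. Thus each of the $n$ increments of $B^{m'}$ is at least the corresponding increment of $B^m$, and the excesses sum to $2(m'-m)$. Starting from $A_0\subseteq_0A_0$ and applying Lemma 1(b) $n$ times gives

$$A_n^m\subseteq_{2(m'-m)}A_n^{m'}. \tag{7}$$

**Step 3 (averaging).** Put

$$h_n(x)=\frac1{R_t}\int_0^{R_t}\mathbf 1\{x\in A_n^m\}\,dm.$$

Given $x,y$, let $\delta=|x-y|/2$. By (7), if $x\in A_n^m$ and $m+\delta\le R_t$, then $y\in A_n^{m+\delta}$. Therefore $h_n(y)\ge h_n(x)-\delta/R_t$. By symmetry, $\mathrm{Lip}(h_n)\le1/(2R_t)$. Pitman's theorem gives

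$$\mathbb P\big(x\in A_n\mid(R_s)_{s\le t}\big)=h_n(x).$$

**Step 4 (stopping).** The event $\{N=n\}$ is determined by $(R_s)_{s\le t}$. Fubini's theorem therefore gives

$$\mathbb E\big[\mathbf 1_{\{N=n\}}\,\nu(A_n)\big]=\mathbb E\Big[\mathbf 1_{\{N=n\}}\int h_n\,d\nu\Big].$$

Multiply by $\psi(n)$, sum over $n\ge1$, and take $h=h_N$. □

## B THE COMMON-SCALE BRIDGE

### B.1 Proof of Theorem 1

**Step 1 (a supermartingale).** First let $\Sigma=\mathrm{Id}$. Take $A_0=\{x:\mu(x)>\mu'(x)\}$ and set $Y_n=\mu(A_n^c)+\mu'(A_n)$. Then $Y_0=\int\min(\mu,\mu')=1-V/2$. By (5) and (3),

$$\mathbb E[Y_{n+1}\mid\mathcal F_n]=(H_\varepsilon\mu)(A_n^c)+(H_\varepsilon\mu')(A_n)\le e^\varepsilon Y_n.$$

So $e^{-n\varepsilon}Y_n$ is a nonnegative supermartingale.

**Step 2 (stopping).** Let $\gamma$ be the law of $(X,X')$. Optional stopping and Lemma 2 give

$$\begin{aligned}1-\frac V2\ \ge\ \mathbb E\big[e^{-N\varepsilon}Y_N\big]&=\mathbb E\Big[e^{-N\varepsilon}\int\big(1-h(x)+h(x')\big)\,d\gamma\Big]\\&\ge\mathbb E\Big[e^{-N\varepsilon}\int\Big(1-\frac{|x-x'|}{2R_{N\varepsilon}}\Big)_+d\gamma\Big].\end{aligned}$$

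The last step uses both the Lipschitz bound and $0\le h\le1$. Let $\varepsilon\to0$. Bounded convergence and (4) yield

$$1-\frac V2\ \ge\ \frac{\sqrt2a}{\sinh(\sqrt2a)}\int\Big(1-\frac{|x-x'|}{2a}\Big)_+d\gamma.$$

Taking $a=r/2$ proves (6) for $\Sigma=\mathrm{Id}$.

**Step 3 (general $\Sigma$).** The map $x\mapsto\Sigma^{-1/2}x$ sends $\mathcal M_\Sigma$ to $\mathcal M_{\mathrm{Id}}$ and preserves $V$. Moreover

$$(r-|x-x'|)_+\le\sqrt\lambda\,\big(r/\sqrt\lambda-|\Sigma^{-1/2}(x-x')|\big)_+.$$

Applying Step 2 with $r/\sqrt\lambda$ in place of $r$ proves (6).

**Step 4 (equality).** After rotation and scaling, $\lambda=1$ and $e=e_1$. Reflection in $\{x_1=0\}$ exchanges $\mu$ and $\mu'$. Conditioning on $E$ shows that $\mu\ge\mu'$ on $\{x_1>0\}$. Couple the two measures by fixing their common part and reflecting the remainder.

The first marginal of $f_\Sigma$ is $2^{-1/2}e^{-\sqrt2|x_1|}$. Hence the common part has mass $1-V/2=e^{-\sqrt2b}$. The first marginal of $(\mu-\mu')_+$ equals $\sqrt2e^{-\sqrt2b}\sinh(\sqrt2x_1)$ on $[0,b]$. Thus

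$$\mathbb E(r-|X-X'|)_+=e^{-\sqrt2b}\Big[r+\int_0^{r/2}(r-2x)\sqrt2\sinh(\sqrt2x)\,dx\Big]=e^{-\sqrt2b}\,\sqrt2\sinh\frac r{\sqrt2}.\qquad\square$$

### B.2 From periodic patterns to mixtures

Write $\langle u\rangle$ for the mean of a periodic function over a period cell.

**Lemma 3** (Unrolling). *Let $p,p'$ be positive Lipschitz functions on $\mathbb R^d$ and let $G\in W^{2,\infty}(\mathbb R^d)$, all periodic under one full-rank lattice. Suppose that*

$$\langle p\rangle=1,\qquad L_\Sigma p\le p,\qquad L_{\Sigma'}p'\le p',\qquad p-p'=\partial_1G.$$

*Then there is a sequence of pairs in $\mathcal M_\Sigma\times\mathcal M_{\Sigma'}$, with finite moments of all orders, along which*

$$V\to\langle|p-p'|\rangle,\qquad\limsup W_1\le\langle|G|\rangle,\qquad\limsup W_2^2\le\Big\langle\frac{G^2}{\min(p,p')}\Big\rangle.$$

*Proof.* For small $\eta>0$ let $\chi(x)=\exp(-\sqrt{1+\eta^2|x|^2})$. Its derivatives of orders one to three are bounded by $C\eta\chi$. Here and below, $C$ is independent of $\eta$. Put

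$$q=\chi p,\qquad q'=\chi p'-G\,\partial_1\chi.$$

Since $p'$ is bounded away from zero, $q'=(1+O(\eta))\chi p'$ uniformly, so $q'>0$. Since $q-q'=\partial_1(\chi G)$, the two functions have the same integral $Z$. The product rule gives

$$L_\Sigma q\le\chi p+C\eta\chi,\qquad L_{\Sigma'}q'\le\chi p'+C\eta\chi.$$

Hence $L_\Sigma q\le\tau q$ and $L_{\Sigma'}q'\le\tau q'$ for a number $\tau=1+O(\eta)$. By the converse to (3), $q/Z\in\mathcal M_{\Sigma/\tau}$ and $q'/Z\in\mathcal M_{\Sigma'/\tau}$.

Kantorovich–Rubinstein duality and integration by parts give

$$W_1(q/Z,q'/Z)\le\frac1Z\int\chi|G|.$$

The path $\rho_t=((1-t)q+tq')/Z$ solves $\partial_t\rho_t+\operatorname{div}j=0$ with $j=\chi Ge_1/Z$. The inequality $W_2^2(\rho_0,\rho_1)\le\int_0^1\!\int|j|^2/\rho_t$ of Benamou & Brenier (2000) gives

$$W_2^2(q/Z,q'/Z)\le\frac{1+O(\eta)}Z\int\frac{\chi G^2}{\min(p,p')}.$$

Also $V=Z^{-1}\int\chi|p-p'|+O(\eta)$.

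For every continuous periodic $u$ we have $\int\chi u/\int\chi\to\langle u\rangle$ as $\eta\to0$. In particular $Z/\int\chi\to1$, and the three limits follow. Finally, dilate both measures by $\sqrt\tau$. This places them in $\mathcal M_\Sigma$ and $\mathcal M_{\Sigma'}$, preserves $V$, and multiplies both transport distances by $\sqrt\tau\to1$. □

### B.3 Proofs of Theorem 2 and Corollary 1

**Lower bound.** Let $\cosh\ell=2/(2-V)$ and $r=\sqrt{2\lambda}\,\ell$. Since $|X-X'|\ge r-(r-|X-X'|)_+$, Theorem 1 gives

$$W_1\ge\sqrt{2\lambda}\,(\ell-\tanh\ell)=\sqrt\lambda\,\Psi(V).$$

**The alternating pattern.** After rotation and scaling, $\lambda=1$ and $\Sigma e_1=e_1$. Fix $\ell>0$ and put $a=\ell/\sqrt2$. For $k>0$ let $u_k$ be the $4a$-periodic function on $\mathbb R$ given by

$$u_k(x)=\frac{2ka\,\cosh\big(k(2a-|x|)\big)}{\sinh(2ka)},\qquad|x|\le2a.$$

It is even, positive and Lipschitz. Direct calculation gives

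$$\langle u_k\rangle=1,\qquad k^2u_k-u_k''=4ak^2\sum_{j\in\mathbb Z}\delta_{4aj},\qquad u_k(a)=\frac{ka}{\sinh(ka)}. \tag{8}$$

Take $p(x)=u_{\sqrt2}(x_1)$ and $p'(x)=u_{\sqrt2}(x_1-2a)$. Let $G_0(x_1)$ be the primitive of $p-p'$ that vanishes at $0$. For $0\le x_1\le2a$, put $y=\ell-\sqrt2x_1\in[-\ell,\ell]$. Then

$$p-p'=\frac{2\ell\sinh y}{\cosh\ell},\qquad G_0=\sqrt2\,\ell\Big(1-\frac{\cosh y}{\cosh\ell}\Big). \tag{9}$$

The function $G_0$ is odd and $4a$-periodic. By (8), the hypotheses of Lemma 3 hold with $\Sigma'=\Sigma$. Averaging over $y$ gives

$$\langle|p-p'|\rangle=2-\frac2{\cosh\ell}=:v_\ell,\qquad\langle|G_0|\rangle=\sqrt2(\ell-\tanh\ell)=\Psi(v_\ell). \tag{10}$$

**Matching a prescribed gap.** Given $v$, choose $\ell$ with $v_\ell>v$. Lemma 3 supplies pairs with $V>v$ and $W_1\le\Psi(v_\ell)+o(1)$. Replacing $\mu'$ by $(1-t)\mu+t\mu'$ with $t=v/V$ makes the gap exactly $v$ and does not increase $W_1$. Letting $v_\ell\downarrow v$ proves Theorem 2. □

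**The power law.** Differentiating (2) gives $\Psi'(v)=\sinh\ell/\sqrt2$. Since $\sinh^2\ell\ge2(\cosh\ell-1)\ge v$, integration yields $\Psi(v)\ge\frac{\sqrt2}3v^{3/2}$. As $\ell\to0$ we have $v_\ell\sim\ell^2$ and $\Psi(v_\ell)\sim\sqrt2\,\ell^3/3$. Hence $c_1=\sqrt2/3$. Since $W_2\ge W_1$, also $c_2\ge c_1$.

For the upper bound on $c_2$, note that $\cosh\ell-\cosh y\le\frac12(\ell^2-y^2)\cosh\ell$. By (9), $|G_0|\le\ell(\ell^2-y^2)/\sqrt2$. Also $\min(p,p')\ge2\ell/\sinh(2\ell)$. Therefore

$$\Big\langle\frac{G_0^2}{\min(p,p')}\Big\rangle\le\frac{\sinh(2\ell)}{2\ell}\cdot\frac4{15}\,\ell^6.$$

Lemma 3 and $\ell\to0$ give $c_2\le2/\sqrt{15}$. These pairs have $V\to0$ and $W_1\le W_2=O(V^{3/2})$, which excludes every smaller exponent. □

## C DIFFERENT SCALE MATRICES

### C.1 Proof of Theorem 3

Scale so that $\lambda=1$. Assume $V>0$ and $W_1<\infty$, and put $g=\mu-\mu'$. In case (a) let $K=H_t^\Sigma$ and $K'=H_t^{\Sigma'}$. In case (b) let $K=K'=H_t$. In both cases $K$ and $K'$ commute, and

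$$g=(\mathrm{Id}-K)(\mathrm{Id}-K')g+(K+K'-KK')g. \tag{11}$$

**The smoothed term.** For a covariance matrix $S\succeq t\,\mathrm{Id}$,

$$\|\mathcal N(x,S)-\mathcal N(y,S)\|_1\le\sqrt{2/(\pi t)}\,|x-y|.$$

Integrate this against a coupling of $\mu$ and $\mu'$. The covariances of $K$, $K'$ and $KK'$ are at least $t\,\mathrm{Id}$, $t\,\mathrm{Id}$ and $2t\,\mathrm{Id}$. Hence

$$\|(K+K'-KK')g\|_1\le(2+2^{-1/2})\sqrt{2/(\pi t)}\;W_1.$$

**The remainder in case (a).** By (3), the probability measures $\mu$ and $K\mu$ both dominate $e^{-t}K\mu$. Thus $\|(\mathrm{Id}-K)\mu\|_1\le2(1-e^{-t})\le2t$. Likewise $\|(\mathrm{Id}-K')\mu'\|_1\le2t$. In each case the other factor has operator norm at most $2$. The first term of (11) therefore has norm at most $8t$.

**The remainder in case (b).** Let $q_s$ be the density of $\mathcal N(0,s\,\mathrm{Id})$. Then

$$\|\partial_sq_s\|_1=\frac{\mathbb E|\chi_d^2-d|}{2s}\le\frac{\sqrt{2d}}{2s},$$

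so $\|(\mathrm{Id}-H_t)q_{s/2}\|_1\le\min(2,\sqrt{2d}\,t/s)$. The function $(\mathrm{Id}-H_t)^2q_s$ is the convolution square of $(\mathrm{Id}-H_t)q_{s/2}$. Given $E=s$, every component of the mixture is $q_s$ convolved with a probability measure. Consequently

$$\|(\mathrm{Id}-H_t)^2\mu\|_1\le\int_0^\infty\min\Big(4,\frac{2dt^2}{s^2}\Big)ds=4\sqrt{2d}\,t,$$

and the same bound holds for $\mu'$.

**Optimisation.** Put $\kappa=1$ in case (a) and $\kappa=\sqrt{2d}$ in case (b). We have shown that

$$V\le8\kappa t+(2+2^{-1/2})\sqrt{2/(\pi t)}\;W_1.$$

Choosing $t=V/(24\kappa)$ gives

$$W_1\ge\frac{2\sqrt{\pi/48}}{3(2+2^{-1/2})}\,\kappa^{-1/2}V^{3/2}.$$

The numerical factor is $0.0630\ldots>1/16$. □

### C.2 Proof of Proposition 1

We may assume that $\lambda=1$ and $\Sigma e_1=\Sigma'e_1=e_1$. Choose $\xi\perp e_1$ with $\xi^\top\Sigma\xi\ne\xi^\top\Sigma'\xi$. Define $k,k'>0$ by $k^2=2+\xi^\top\Sigma\xi$ and $k'^2=2+\xi^\top\Sigma'\xi$. Fix $\ell>0$. In the notation of Section B.3, set

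$$\begin{aligned}p(x)&=u_{\sqrt2}(x_1)+\beta\,u_k(x_1)\cos(\xi\cdot x),\\ p'(x)&=u_{\sqrt2}(x_1-2a)+\beta\,u_{k'}(x_1-2a)\cos(\xi\cdot x).\end{aligned}$$

For small $\beta>0$ both functions are positive. By (8),

$$p-L_\Sigma p=2a\big(2+\beta k^2\cos(\xi\cdot x)\big)\sum_j\delta_{4aj}(x_1)\ge0,$$

and similarly $p'-L_{\Sigma'}p'\ge0$.

Let $w=u_k-u_{k'}(\cdot-2a)$ and $G_1(x_1)=\int_0^{x_1}w$. The function $w$ is even and has mean zero, so $G_1$ is periodic and vanishes on $2a\mathbb Z$. We have $p-p'=\partial_1G$ with

$$G=G_0+\beta\,G_1\cos(\xi\cdot x).$$

**The transport bound is unchanged.** By (9), $G_0$ vanishes exactly on $2a\mathbb Z$, and its zeros are simple. Hence $\beta|G_1|\le|G_0|$ for small $\beta$. Averaging the cosine gives $\langle|G|\rangle=\langle|G_0|\rangle=\Psi(v_\ell)$.

**The density gap increases.** For each $x_1$, Jensen's inequality shows that the transverse mean of $|G_0'+\beta w\cos(\xi\cdot x)|$ is at least $|G_0'(x_1)|$. The inequality is strict near $x_1=a$, because $G_0'(a)=0$ while

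$$w(a)=\frac{ka}{\sinh(ka)}-\frac{k'a}{\sinh(k'a)}\ne0.$$

Thus $v':=\langle|p-p'|\rangle>v_\ell$. Lemma 3 gives pairs with $V\to v'$ and $\limsup W_1\le\Psi(v_\ell)<\Psi(v')$. Continuity of $\Psi$ completes the proof. □

## D PROOF OF THEOREM 4

**Part (a).** Assume $g\ne0$, and write $W=W_1(g_+,g_-)$ and $D=\|\Delta g\|_1$. Both are positive. Take $A_0=\{g>0\}$ and $X_n=\int_{A_n}g$, so that $X_0=\|g\|_1/2$.

The function $H_\varepsilon g-g=\frac12\int_0^\varepsilon H_s\Delta g\,ds$ has integral zero and norm at most $\varepsilon D/2$. Its integral over any Borel set is therefore at least $-\varepsilon D/4$. By (5), $X_n+n\varepsilon D/4$ is a submartingale. Since $X_n$ is bounded and $N$ is integrable, optional stopping and Lemma 2 give

$$\frac{\|g\|_1}2\le\mathbb E\min\Big(\|g\|_1,\frac W{2R_{N\varepsilon}}\Big)+\frac D4\,\mathbb E[N\varepsilon].$$

Letting $\varepsilon\to0$ and using (4), we obtain

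$$\|g\|_1\le\frac Wa+\frac{a^2D}6.$$

The choice $a^3=3W/D$ proves the inequality.

For optimality, suppose the inequality holds in $\mathbb R^d$ with a constant $C$. Apply it to $g=\mu-\mu'$ with $\mu,\mu'\in\mathcal M_{\mathrm{Id}}$ of finite first moment and $V=v$. Then $W=W_1(\mu,\mu')$, and (3) gives $D\le4+2v$. Theorem 2 implies $v^3\le C\,\Psi(v)^2(4+2v)$. Letting $v\to0$ gives $C\ge9/8$. □

**Part (b).** On the manifold put $H_t=e^{t\Delta/2}$, and read $|x-y|$ as geodesic distance. Nonnegative Ricci curvature gives the following two facts.

- For measurable $0\le u\le1$ that is not almost everywhere $0$ or almost everywhere $1$, the function $\sqrt t\,\Phi^{-1}(H_tu)$ is $1$-Lipschitz (Bakry & Ledoux, 1996; Bakry et al., 2015).
- The heat kernel measures at time $t$ started from $x$ and $y$ admit a coupling at distance at most $|x-y|$ almost surely (von Renesse & Sturm, 2005).

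These imply (H1) and (H2), respectively. With a minimising geodesic in place of the segment in Section A.1, Lemmas 1 and 2 and identity (5) hold with the same proofs.

Take $A_0=\{\phi>0\}$, $X_n=\int_{A_n}\phi$ and $W=W_1(\phi_+,\phi_-)$. By (5), $e^{\omega^2n\varepsilon/2}X_n$ is a martingale. Choose $a=\pi/(2\omega)$, so that $\mathbb Ee^{\omega^2T/2}=\pi/2$ by (4). For $\varepsilon\le1$, the martingale stopped at $N$ is dominated by the integrable variable $\|\phi\|_1e^{\omega^2(T+1)/2}$. Optional stopping and Lemma 2 give

$$\frac{\|\phi\|_1}2\le\mathbb E\Big[e^{\omega^2N\varepsilon/2}\min\Big(\|\phi\|_1,\frac W{2R_{N\varepsilon}}\Big)\Big].$$

Dominated convergence as $\varepsilon\to0$ yields

$$\frac{\|\phi\|_1}2\le\frac\pi2\cdot\frac W{2a}=\frac{\omega W}2.$$

On the torus, $\cos(\omega x_1)=\partial_1\big(\sin(\omega x_1)/\omega\big)$. Duality gives $W\le\|\sin(\omega x_1)\|_1/\omega=\|\phi\|_1/\omega$, so equality holds. □
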